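# Forecast Errors of Sieve and Deep Neural Network Estimators with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under geometric β-mixing, sieve and deep neural network (DNN) estimators attain their i.i.d. $L^2$ rates up to logarithms. This paper determines how much of this carries over to one-step forecasts of the series used for estimation. Consider stationary Gaussian or logistic regression, a bounded sieve of pseudo-dimension $V$ containing the truth, and nearly exact maximum likelihood. Let $\gamma$ be the exponential mixing rate and $\mathcal I$ the largest Chernoff information allowed by the bounds on the target and the sieve. The worst-case squared forecast error, averaged over forecast origins, is $(V/n)^{\kappa}n^{o(1)}$. Here $\kappa=(1-\mathcal I/\gamma)_+$ with predetermined regressors and $\kappa=\gamma/(\gamma+\mathcal I)$ with strictly exogenous regressors. In particular, forecasts can be inconsistent when $\gamma\le\mathcal I$. A further result concerns fully connected ReLU networks of logarithmic depth and polynomial width below $\sqrt n$. With bounded heteroskedastic martingale errors, no least squares fit that ignores the order of the sample has a polynomial forecast rate uniformly over geometrically mixing processes.

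## 1 Introduction

DNNs are fitted to economic time series mainly in order to forecast them. Their theory usually controls a different quantity. Building on Chen and Shen (1998) and Farrell et al. (2021), Brown (2024, Theorems 2 and 4) bounds the error of sieve and DNN estimators at an independent draw of the regressors, and on average over the sample. Geometric β-mixing costs only logarithmic factors in those bounds. A forecaster, however, evaluates the estimate at the next regressor of the same series, which depends on the last observations used in the fit. This paper asks how far the bounds extend to that point.

The first two results give a sharp answer for general sieves, in Gaussian regression and in the logistic model. Theorem 1 constructs geometrically β-mixing processes on which every maximum likelihood estimator forecasts at a polynomially slower rate than it estimates. If the regressors may respond to past outcomes, and the mixing rate does not exceed a Chernoff information, the forecasts are inconsistent. This happens with i.i.d. outcomes and a correctly specified sieve of pseudo-dimension one.

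Theorem 2 gives upper bounds with the same exponents, for the error averaged over forecast origins. It applies to every sieve of finite pseudo-dimension with a fixed envelope, provided the criterion is minimized almost exactly. It also shows that the loss is only logarithmic if the process has summable φ-mixing coefficients as well.

The third result concerns the DNN sieves of Brown (2024) themselves. Theorem 3 gives, for each sample size, a bounded process with heteroskedastic martingale errors and fixed mixing constants. On it, least squares has squared forecast error at least $\exp(-C\sqrt{\log n})$, although its $L^2$ error is polynomially small. The result covers approximate minimizers, as long as they treat the observations symmetrically.

The distinction between same-realization and independent-realization prediction is classical for linear autoregressions (Ing and Wei, 2003). For nonlinear classes, sharp results such as Ziemann and Tu (2022) concern the $L^2$ error, as does the 2026 revision of Brown (2024). Forecast bounds obtained from mixing contain a term that is small only at long horizons or over long evaluation windows (Kuznetsov and Mohri, 2017; Deng et al., 2026). Wu (2026) obtains consistent DNN forecasts by assuming a bound on the Lipschitz constant of the fitted network.

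Closest to Theorem 2, Block et al. (2024) bound the average forecast error of least squares by about $\sqrt{V/n}$, with a matching lower bound. They do not need mixing. They do require each regressor to have a bounded density given the past, which rules out continuously distributed lagged outcomes. No density condition is imposed here. Poland and Hutter (2005) showed, for countable classes, that predicting with the single best model can be far worse than predicting with a mixture.

Section 2 treats general sieves, Section 3 treats DNNs, and Section 4 concludes. All proofs are in the appendices.

## 2 General sieve estimators

Let $Z_t=(Y_t,X_t)\in\mathbb R\times\mathbb R^d$, $t\in\mathbb Z$, be strictly stationary, and let $\mathcal H_t=\sigma(Z_s:s\le t)$. Both models below have laws $P_u$ with densities $p_u(y)=e^{uy-b(u)}$ with respect to a fixed measure.

**Example 1. (Gaussian regression)** Here $P_u=N(u,1)$ and $b(u)=u^2/2$, so maximum likelihood is least squares.

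**Example 2. (Logistic model)** Here $P_u$ is Bernoulli with log odds $u$, and $b(u)=\log(1+e^u)$.

Fix constants $0\le B_0\le B$ with $B>0$.

**Assumption 1.** Given $\mathcal H_{t-1}$ and $X_t$, the law of $Y_t$ is $P_{f_0(X_t)}$, where $\|f_0\|_\infty\le B_0$.

Thus the regressors are *predetermined*, and may include lagged outcomes. They are *strictly exogenous* if, given all the regressors, the $Y_t$ are independent with laws $P_{f_0(X_t)}$.

Let $\beta(j)$ be the total variation distance between the joint law of $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge j}$ and the product of their laws. Let $\varphi(j)$ be the essential supremum of the total variation distance between the conditional law of $(Z_s)_{s\ge j}$ given $\mathcal H_0$ and its unconditional law.

**Assumption 2.** $\beta(j)\le C_\beta(1+j)e^{-\gamma j}$ for all $j\ge1$, where $\gamma>0$.

The factor $1+j$ is a convenience. The assumption implies the usual geometric bound at every rate below $\gamma$.

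### 2.1 Sieve estimation and recursive forecasts

A sieve $\mathcal F_n$ is a class of measurable functions bounded by $B$, with pseudo-dimension at most $V\ge1$. For measurability, each member is assumed to be a pointwise limit of a sequence from a fixed countable subclass. Define

$$Q_t(f)=\frac1t\sum_{s=1}^t\big[b(f(X_s))-Y_sf(X_s)\big].$$

At each origin $t\in\{n,\dots,2n-1\}$, the forecaster computes an $\mathcal H_t$-measurable $\hat f_t\in\mathcal F_n$ with

$$Q_t(\hat f_t)\le\inf_{f\in\mathcal F_n}Q_t(f)+n^{-2}.\tag{2.1}$$

The forecast error and the forecast risk are

$$\Delta_t=\hat f_t(X_{t+1})-f_0(X_{t+1}),\qquad \mathcal R_n=\frac1n\sum_{t=n}^{2n-1}E\Delta_t^2 .$$

Write $\|\cdot\|$ for the $L^2$ norm under the law of $X_1$, and put

$$\delta_n=\frac Vn+\inf_{f\in\mathcal F_n}\|f-f_0\|^2 .$$

As in Brown (2024, Theorem 2), the squared $L^2$ error is at most $\delta_n$ up to logarithms; see Lemma 2 below. The forecast risk also depends on the information of Chernoff (1952),

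$$\mathcal I(u,v)=\max_{0\le s\le1}\big[(1-s)b(u)+sb(v)-b((1-s)u+sv)\big],\qquad \mathcal I=\max_{|u|\le B_0,\,|v|\le B}\mathcal I(u,v).$$

In Example 1, $\mathcal I=(B_0+B)^2/8$. In Example 2 with $B_0=B$, $\mathcal I=\log\cosh(B/2)$. Define

$$\kappa_1=\Big(1-\frac{\mathcal I}{\gamma}\Big)_+,\qquad \kappa_2=\frac{\gamma}{\gamma+\mathcal I}.$$

### 2.2 Lower bounds

**Theorem 1.** *Fix either example, the constants $B_0,B,\gamma$, and $i\in\{1,2\}$. There are a constant $c>0$ and a process with $d=1$ such that:*

*(a) Assumptions 1 and 2 hold with $C_\beta=1$, and the $Y_t$ are i.i.d. If $i=2$, the regressors are strictly exogenous.*

*(b) For all large $n$ and all integers $1\le V\le n$, there is a finite sieve containing $f_0$, of pseudo-dimension at most $V$, for which every estimator satisfying (2.1) obeys*

$$P(|\Delta_t|\ge c)\ge c\,(V/n)^{\kappa_i},\qquad n\le t<2n.$$

In the construction, the regressor stays at one value for a spell. A wrong model rarely fits a completed spell better than the truth does, but it often fits the start of a spell better. The spell in progress at the forecast origin therefore attracts the estimator. With feedback, a spell can be ended as soon as the wrong model falls behind, which strengthens the effect.

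**Remark 1.** With Gaussian errors, Assumption 2 of Brown (2024) requires an envelope $B_n\to\infty$. For any $\gamma$, such an envelope eventually admits the sieves of Theorem 1 with $\mathcal I\ge\gamma$. No fixed geometric mixing rate then guarantees consistent forecasts for general sieves.

### 2.3 Matching upper bounds

**Theorem 2.** *In either example, suppose Assumptions 1 and 2 and (2.1) hold. For all large $n$:*

*(i) $\mathcal R_n\le e^{C\sqrt{\log n}}\,\delta_n^{\kappa_1}$.*

*(ii) If the regressors are strictly exogenous, $\mathcal R_n\le e^{C\sqrt{\log n}}\,\delta_n^{\kappa_2}$.*

*(iii) If $\sum_j\varphi(j)\le\Phi<\infty$, then $\mathcal R_n\le C\delta_n\log^3n$.*

*The constant $C$ and the threshold for $n$ depend only on $B_0,B,\gamma,C_\beta$ and, in (iii), $\Phi$.*

Hence forecasts are consistent in mean square for all such processes, and all sieves with polynomially small $\delta_n$, if and only if $\gamma>\mathcal I$.

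The proof has two steps. First, the fitted model can only rarely beat the truth on the next few observations, because such gains would accumulate in the maximized likelihood. Second, a model that is wrong at the next observation still leads the truth after $\ell$ periods with probability at least about $e^{-\mathcal I\ell}$, however the regressors respond.

**Remark 2.** The loss is a property of the estimator. By (B.3) below, leaving a gap of order $\log n$ between the estimation sample and the forecast date restores the $L^2$ rate.

## 3 DNN estimators

Let $X_t\in[0,1]^d$. Let $\mathcal N(L,H,B)$ be the class of fully connected ReLU networks with $L$ hidden layers of width $H$, unrestricted weights, and supremum norm at most $B$ on $[0,1]^d$.

### 3.1 Gaussian and logistic models

**Corollary 1.** *In the setting of Theorem 2, let $B_0=1$ and $B\ge2$, and let $f_0$ be the restriction of a $p$-Hölder function on $\mathbb R^d$. Take $\mathcal F_n=\mathcal N(L_n,H_n,B)$ with $H_n\asymp n^{d/(4p+2d)}$ and $L_n=\lceil C_0\log n\rceil$, for a large constant $C_0$. In cases (i) and (ii), with $i=1,2$ respectively,*

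$$\mathcal R_n\le n^{-2p\kappa_i/(2p+d)+o(1)}.$$

*In case (iii), $\mathcal R_n\lesssim n^{-2p/(2p+d)}\log^6n$.*

### 3.2 A lower bound with martingale errors

Brown (2024, Theorem 4) allows conditional heteroskedasticity, which Example 1 excludes. In that generality no polynomial forecast rate survives. Let $Q_n$ be the least squares criterion, and suppose that for some $\eta>0$,

$$L_n\asymp\log n,\qquad n^\eta\le H_n\le n^{1/2-\eta},\qquad B_n\ge1.\tag{3.1}$$

This covers the growth rates used in that theorem. Call a possibly randomized estimator *symmetric* if its conditional law given the sample is unchanged when the observations are permuted. Any algorithm that first shuffles the sample at random is symmetric.

**Theorem 3.** *Assume (3.1) and fix $\gamma>0$. There are $c,C>0$ such that, for each large $n$, some strictly stationary process has the following properties.*

*(a) Assumption 2 holds with $C_\beta=1$, $X_t$ is uniform on $[0,1]^d$, and $|Y_t|\le1$.*

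*(b) $Y_t$ has mean zero given all regressors and all other outcomes, so $f_0=0$ is the optimal forecast.*

*(c) Every symmetric $\hat f_n\in\mathcal N(L_n,H_n,B_n)$ that minimizes $Q_n$ over this class to within $cH_n^2L_n^2/n$ satisfies*

$$E\big[\hat f_n(X_{n+1})-f_0(X_{n+1})\big]^2\ge e^{-C\sqrt{\log n}} .$$

The process depends on $n$, but its mixing and tail constants do not. The nonasymptotic $L^2$ bounds therefore apply uniformly to these processes and give a polynomial rate.

## 4 Conclusion

Under geometric β-mixing, the mixing rate and a fixed envelope do not affect the exponent of the $L^2$ rate. Together with the presence of feedback, they determine the worst-case exponent of the forecast rate in Gaussian and logistic models.

Two questions remain. The exponents are sharp over all sieves, but I have not shown that fully connected networks attain them under Assumption 1. Also, Theorem 2 averages over forecast origins, and I have not proved it at each single origin.

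# Appendices

Throughout, $c,C$ are positive constants that may change from line to line, and $n$ is large.

## A Proof of Theorem 1

### A.1 A stationary process built from spells

A *spell* is a random finite string of observations whose length $N$ satisfies $P(N>j)=e^{-\gamma j}$. Put $\pi=1-e^{-\gamma}$, and mark each integer independently with probability $\pi$. Fill each interval from a mark to just before the next mark with an independent spell, conditioned to have that length.

The resulting process is strictly stationary. Given a mark at $t$, the spells from $t$ onward are i.i.d. with the original law and are independent of the past.

**Lemma 1.** *This process has $\beta(j)\le(1+j)e^{-\gamma j}$.*

*Proof.* Let $\rho$ be the first mark at or after $1$, and let $\rho'$ be the last mark at or before $j$. Let $\mathcal P$ consist of $\rho$ and all observations before $\rho$. Let $\mathcal P'$ consist of $\rho'$ and all observations from $\rho'$ onward. These determine $(Z_s)_{s\le0}$ and $(Z_s)_{s\ge j}$ respectively.

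For $1\le r\le r'\le j$, we have $P(\rho=r,\rho'=r')\ge P(\rho=r)P(\rho'=r')$. Given $\rho=r$ and $\rho'=r'$, the objects $\mathcal P$ and $\mathcal P'$ are independent. Their conditional laws are those given $\rho=r$ alone and $\rho'=r'$ alone. So the joint law dominates the product law on $\{\rho\le\rho'\}$.

Under the product law, $\rho-1$ and $j-\rho'$ are independent geometric variables. Thus $\{\rho>\rho'\}$ has product probability $(1+j\pi)e^{-\gamma j}$, and this bounds the total variation distance. ∎

### A.2 The construction

Choose $(u,v)$ attaining $\mathcal I$, and let $f_0\equiv u$. For i.i.d. $Y_1,Y_2,\dots$ with law $P_u$, put $\Lambda_j=\sum_{r\le j}\log(p_v/p_u)(Y_r)$. The Chernoff bound gives

$$P(\Lambda_j>0)\le e^{-\mathcal Ij}.\tag{A.1}$$

Let $a=(\gamma-\mathcal I)_+$ if $i=1$, and $a=\gamma$ if $i=2$. In both cases $\kappa_i=a/(a+\mathcal I)$.

To generate a spell, draw $\xi$ uniformly from $[0,1)$, independently of the outcomes. Put $T=\inf\{j\ge1:\xi\ge e^{-aj}\}$, so that $P(T>j)=e^{-aj}$. Define

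$$\nu=\min\big(T,\ \inf\{j\ge1:\Lambda_j\le0\}\big)\quad\text{if }i=1,\qquad \nu=T\quad\text{if }i=2.$$

By (A.1), $P(\nu>j)\le e^{-\gamma j}$. Using $\nu$ and an independent random variable, we can therefore choose $N\ge\nu$ with $P(N>j)=e^{-\gamma j}$. If $i=2$, take $N=\nu$. The spell has outcomes $Y_1,\dots,Y_N$. Its regressor equals $\xi$ in the first $\nu$ periods and $1$ afterwards.

Whether the spell reaches period $j$, and its regressor in that period, depend only on earlier outcomes and auxiliary randomness. Conditioning on the last mark at or before $t$ then shows that $Y_t$ has law $P_u$ given $\mathcal H_{t-1}$ and $X_t$. If $i=2$, the outcomes are independent of all the regressors. With Lemma 1, this proves (a).

### A.3 The sieve and its forecasts

Let $\ell\ge1$ be the least integer with $2ne^{-(a+\mathcal I)\ell}\le\pi V/4$. Since $V\le n$, minimality gives

$$e^{-a\ell}\ge c(V/n)^{\kappa_i}.\tag{A.2}$$

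Divide $[0,e^{-a\ell})$ into $8n$ equal bins. Let $\mathcal F_n$ consist of the functions equal to $v$ on at most $V$ bins and to $u$ elsewhere. This class contains $f_0$ and has pseudo-dimension $V$.

The *score* of a bin is the sum of $\log(p_v/p_u)(Y_s)$ over those $1\le s\le t$ with $X_s$ in the bin. By (2.1), $\hat f_t$ selects at most $V$ bins whose total score is within $2/n$ of the maximum.

Call a spell *profitable* if $\xi<e^{-a\ell}$ and $\Lambda_\nu>0$. This forces $\nu=T>\ell$. By (A.1), it has probability at most $e^{-(a+\mathcal I)\ell}$.

Fix $n\le t<2n$ and condition on marks at $1$ and $t$, an event of probability $\pi^2$. The conditional expected number of profitable spells in $[1,t-1]$ is at most $2ne^{-(a+\mathcal I)\ell}/\pi\le V/4$. So with conditional probability at least $3/4$ there are fewer than $V$ of them. In that case fewer than $V$ bins have a positive score at time $t-1$.

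The spell starting at $t$ is independent of the earlier ones. With probability at least $\frac34e^{-a\ell}$, its value $\xi$ lies in a bin not visited in $[1,t-1]$. Independently, $\log(p_v/p_u)(Y_t)>c$ with probability at least $c$.

When all these events occur, at most $V$ bins have a positive score, and the new bin scores more than $c>2/n$. Every estimator satisfying (2.1) must select it. Moreover $\nu\ge2$, so $X_{t+1}=\xi$ and $\Delta_t=v-u\ne0$. Multiplying the probabilities and using (A.2) proves (b). ∎

## B Proof of Theorem 2

We may assume $\delta_n<1$, since $\mathcal R_n\le4B^2$. Set

$$k=\lceil8\gamma^{-1}\log n\rceil,\qquad \epsilon^2=\delta_n\log^2n,\qquad \psi(x)=\min(x_+,1)^2,$$

$$S_t(f)=\sum_{s=1}^t\log\frac{p_{f(X_s)}}{p_{f_0(X_s)}}(Y_s).$$

Write $g=f-f_0$ and $\upsilon_s=Y_s-b'(f_0(X_s))$. The $s$-th summand equals $\upsilon_sg(X_s)-K_s$, where

$$mg(X_s)^2\le K_s\le g(X_s)^2/2,\qquad m=\tfrac12\min_{[-B,B]}b''>0.$$

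The errors $\upsilon_s$ are conditionally centered and sub-Gaussian with parameter one.

We use three elementary facts. First,

$$\psi(x)\le x_+,\qquad \psi(x+y)\le2\psi(x)+2\min(y^2,1).\tag{B.1}$$

Second, let $f\in\mathcal F_n$ be $\mathcal H_t$-measurable and put $\Lambda=S_{t'}(f)-S_t(f)$ for $t'\ge t$. Then $Ee^\Lambda=1$. Since $\min(x^2,1)\le3(e^x-1-x)$,

$$E\min(\Lambda^2,1)\le-3E\Lambda\le\frac32\sum_{s=t+1}^{t'}Eg(X_s)^2.\tag{B.2}$$

Third, for such $f$, the definition of $\beta$ gives

$$Eg(X_{t+j})^2\le E\|g\|^2+4B^2\beta(j).\tag{B.3}$$

### B.1 The $L^2$ bound

Fix $f^*\in\mathcal F_n$ with $\|f^*-f_0\|^2\le\delta_n$, and define

$$U=\max_{0\le t\le3n}\sup_{f\in\mathcal F_n}\Big[S_t(f)+\frac{mt}{16}\|f-f_0\|^2\Big],\qquad U^*=\max_{0\le t\le3n}\big[-S_t(f^*)\big].$$

**Lemma 2.** *$EU+EU^*\le Cn\epsilon^2$, and $E\max_{n\le t<2n}\|\hat f_t-f_0\|^2\le C\epsilon^2$.*

*Proof.* The bracket in $U$ is at most

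$$\sum_{s\le t}\Big[\upsilon_sg(X_s)-\frac m2g(X_s)^2\Big]+\frac m{16}\sum_{s\le t}\big[\|g\|^2-8g(X_s)^2\big].\tag{B.4}$$

Suppose first that the observations are i.i.d. On any $6n$ points, the sieve has a supremum-norm $1/n$-cover of size at most $e^{CV\log n}$ (Anthony and Bartlett, 1999, Theorem 12.2). For fixed $g$, the exponential of $m$ times the first sum has mean at most one given the regressors. A union bound over the cover shows that the first sum is at most $CV\log n$ for all $f$, except with probability $n^{-7}$.

For the second sum, let $\|\cdot\|_t$ be the empirical norm. Györfi et al. (2002, Theorem 11.2) show that $P(\exists g:\|g\|>2\|g\|_t+x)$ is at most $3e^{-tx^2/(288(2B)^2)}$ times the expected empirical $L^2$ covering number, on $2t$ points, at radius $\sqrt2x/24$. Taking $x^2=CV\log n/t$ gives the same bound for the second sum.

For dependent data, split the times into $k$ residue classes modulo $k$. Each subsequence is within total variation $3n\beta(k)\le Cn^{-6}$ of an i.i.d. sequence. Apply the preceding bounds to every initial segment of every subsequence. This gives $U\le CkV\log n$ except with probability $n^{-4}$. Since $EU^2\le Cn^2$, it follows that $EU\le Cn\epsilon^2$.

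Doob's inequality gives $EU^*\le2\sqrt{3n\delta_n}+3n\delta_n/2\le Cn\delta_n$. Finally, (2.1) implies $(mn/16)\|\hat f_t-f_0\|^2\le U+U^*+2/n$. ∎

### B.2 The fitted model rarely beats the truth

Let $G_t=S_{t+k}(\hat f_t)-S_t(\hat f_t)$. The next argument is a delayed version of the leader comparisons used in online learning (Kalai and Vempala, 2005).

**Lemma 3.** $\ n^{-1}\sum_{t=n}^{2n-1}E\psi(G_t)\le Ck\epsilon^2$.

*Proof.* Fix a residue class modulo $k$. Let $t_0<\dots<t_{J-1}$ be its members in $[n,2n)$, and put $t_J=t_{J-1}+k$. Set $h_0=f^*$. Let $h_{j+1}$ be whichever of $h_j$ and $\hat f_{t_j}$ has the larger value of $S_{t_{j+1}}$. Put $G'_j=S_{t_{j+1}}(h_j)-S_{t_j}(h_j)$.

By (2.1), $S_{t_j}(\hat f_{t_j})\ge S_{t_j}(h_j)-2/n$. Therefore

$$S_{t_{j+1}}(h_{j+1})-S_{t_j}(h_j)\ge G'_j+(G_{t_j}-G'_j)_+-2/n.\tag{B.5}$$

For $j\ge1$ we have, pointwise,

$$(h_j-f_0)^2\le(h_{j-1}-f_0)^2+(\hat f_{t_{j-1}}-f_0)^2.$$

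Both $h_{j-1}$ and $\hat f_{t_{j-1}}$ are $\mathcal H_{t_j-k}$-measurable, and each is $f^*$ or one of the estimates. Lemma 2, (B.2) and (B.3) thus give

$$E\min\big((G'_j)^2,1\big)\le-3EG'_j\le Ck\epsilon^2.\tag{B.6}$$

This also holds for $j=0$.

The left side of (B.5) sums over $j$ to at most $U+U^*$. Since $Jk\le2n$, Lemma 2 and (B.6) yield $\sum_jE(G_{t_j}-G'_j)_+\le Cn\epsilon^2$. By (B.1) and (B.6), $\sum_jE\psi(G_{t_j})\le Cn\epsilon^2$. Now sum over the $k$ residue classes. ∎

### B.3 A wrong model sometimes beats the truth

**Lemma 4.** *Let $(\mathcal G_j)_{j=0}^\ell$ be a filtration, and let $u_j\in[-B_0,B_0]$ and $v_j\in[-B,B]$ be $\mathcal G_{j-1}$-measurable. Let $Y_j$ be $\mathcal G_j$-measurable, with law $P_{u_j}$ given $\mathcal G_{j-1}$. Put $d_j=\log(p_{v_j}/p_{u_j})(Y_j)$ and $\Lambda_j=d_1+\dots+d_j$. If $\sum_{j\le\ell}\mathcal I(u_j,v_j)\le T$ almost surely for a constant $T$, then*

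$$E\psi(\Lambda_\ell)\ge c\,e^{-T-C\sqrt\ell}\,E(v_1-u_1)^2,$$

*where $c,C$ depend only on $B$.*

*Proof.* We tilt each observation so that $\Lambda$ has no drift. Let $s_j\in[0,1]$ attain the maximum defining $\mathcal I(u_j,v_j)$, and let $w_j=u_j+s_j(v_j-u_j)$. Direct calculation and the first-order condition give

$$\frac{p_{w_j}}{p_{u_j}}(Y_j)=e^{s_jd_j+\mathcal I(u_j,v_j)},\qquad d_j=(v_j-u_j)\big(Y_j-b'(w_j)\big).$$

In Example 2, give $Y_j$ the new conditional law $P_{w_j}$. In Example 1, use $P_{w_j}$ conditioned on $|Y_j-w_j|\le2\sqrt\ell$, an event of probability at least $1-1/(4\ell)$. The product of the conditional density ratios defines a probability $\tilde P$ that agrees with $P$ on $\mathcal G_0$.

Put $M_j=\sum_{r\le j}s_rd_r$. Then $d\tilde P/dP\le2e^{T+M_\ell}$, so

$$E\psi(\Lambda_\ell)\ge\tfrac12e^{-T}\,\tilde E\big[\psi(\Lambda_\ell)e^{-M_\ell}\big].\tag{B.7}$$

Under $\tilde P$, both $\Lambda$ and $M$ are martingales. Their increments are bounded by $4B\sqrt\ell$ and have conditional variance at most $4B^2$. Also, $\tilde E(d_1)_+^2\ge cE(v_1-u_1)^2$.

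Let $R=1+8B\sqrt\ell$. Let $\tau$ be the first $j$ with $\Lambda_j\ge R$, or $\ell$ if there is none. Then $\tau\ge1$, and $\Lambda_\tau\le2R$ under $\tilde P$. On $\{\tau<\ell\}$, Chebyshev's inequality gives conditional probability at least $1/2$ to the event $\{\Lambda_\ell\ge1,\ M_\ell\le M_\tau+R\}$. Hence

$$\tilde E\big[\psi(\Lambda_\ell)e^{-M_\ell}\big]\ge\tfrac12e^{-R}\,\tilde E\big[\psi(\Lambda_\tau)e^{-M_\tau}\big].\tag{B.8}$$

For $s\le1$, the map $r\mapsto(x+r)_+^2e^{(1-s)r}$ is a product of nonnegative, nondecreasing convex functions, so it is convex. Thus

$$\Psi_j=(\Lambda_j)_+^2\,e^{\Lambda_j-M_j}$$

is a $\tilde P$-submartingale. Optional stopping gives

$$(2R)^2e^{2R}\,\tilde E\big[\psi(\Lambda_\tau)e^{-M_\tau}\big]\ge\tilde E\Psi_\tau\ge\tilde E\Psi_1\ge\tilde E(d_1)_+^2 .$$

Combining this with (B.7) and (B.8) proves the lemma. ∎

### B.4 Completion of the proof

Fix $t$. Write $g=\hat f_t-f_0$, $g_j=g(X_{t+j})$ and $\Lambda_j=S_{t+j}(\hat f_t)-S_t(\hat f_t)$. Then $g_1=\Delta_t$ and $\Lambda_k=G_t$. For $1\le\ell\le k$, Lemma 2 and (B.3) give

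$$\sum_{j=\ell+1}^kEg_j^2\le Ck(\epsilon^2+e^{-\gamma\ell}).\tag{B.9}$$

*Part (i).* By (B.1), (B.2) and (B.9),

$$E\psi(\Lambda_\ell)\le2E\psi(G_t)+Ck(\epsilon^2+e^{-\gamma\ell}).$$

Apply Lemma 4 with $\mathcal G_j=\sigma(\mathcal H_{t+j},X_{t+j+1})$ and $T=\mathcal I\ell$. Averaging over $t$ and using Lemma 3,

$$\mathcal R_n\le Ck\,e^{\mathcal I\ell+C\sqrt\ell}\,(\epsilon^2+e^{-\gamma\ell}).$$

Take $\ell=\lceil\gamma^{-1}\log(1/\delta_n)\rceil$, which is at most $k$ because $\delta_n\ge1/n$. This proves (i) when $\gamma>\mathcal I$. Otherwise (i) follows from $\mathcal R_n\le4B^2$.

*Part (ii).* Condition on $\mathcal H_t$ and all the regressors, and apply Lemma 4 with horizon $k$. Since $b''\le1$, we have $\mathcal I(u,v)\le(v-u)^2/8$. So we may take $T=\mathcal I\ell+1$ on the event $\{\sum_{j=\ell+1}^kg_j^2\le1\}$. Markov's inequality and (B.9) bound the probability of its complement. By Lemma 3,

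$$\mathcal R_n\le Ck\,e^{\mathcal I\ell+C\sqrt k}\,\epsilon^2+Ck(\epsilon^2+e^{-\gamma\ell}).$$

Take $\ell=\lceil(\gamma+\mathcal I)^{-1}\log(1/\delta_n)\rceil$.

*Part (iii).* The event $\{k\|g\|^2\le1\}$ belongs to $\mathcal H_t$ and fails with probability at most $Ck\epsilon^2$. Let $E'$ denote expectation restricted to this event. On it, for each $j\le k$,

$$-E[\Lambda_k-\Lambda_j\mid\mathcal H_{t+j}]\le K:=\tfrac12+2B^2\Phi .$$

The positive part of $\Lambda_k-\Lambda_j$ has conditional mean at most one, because $x_+\le e^x$. Its negative part therefore has conditional mean at most $K+1$.

Let $R=2K+3$. Let $\tau$ be the first $j$ with $\Lambda_j\ge R$, or $k$ if there is none. Markov's inequality gives $E'\psi(\Lambda_k)\ge\frac12E'\psi(\Lambda_\tau)$. Since $e^{\Lambda_j}$ is a martingale, convexity gives

$$E'(e^{\Lambda_\tau}-1)_+^2\ge E'(e^{\Lambda_1}-1)_+^2\ge E'(\Lambda_1)_+^2\ge cE'g_1^2 .$$

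The left side is at most $CE'\psi(\Lambda_\tau)$. This holds pointwise on $\{\Lambda_\tau<R\}$, so only the overshoot above $R$ needs attention. In Example 2 the increments are bounded. In Example 1, when $\Lambda_{j-1}<R$, the variable $\Lambda_j$ is conditionally normal with mean below $R$ and variance at most $4B^2$. Given $\Lambda_j\ge R$, its overshoot is then stochastically smaller than $2B|N(0,1)|$, which has all exponential moments.

Thus $E\Delta_t^2\le CE\psi(G_t)+Ck\epsilon^2$, and Lemma 3 proves (iii). ∎

## C Proofs for Section 3

*Proof of Corollary 1.* By Kohler and Langer (2021, Theorem 2(a)), networks of width $H$ and depth at least $C\log H$ approximate $f_0$ uniformly on the cube within $CH^{-2p/d}$. For large $n$ the approximant is bounded by $B$. By Bartlett et al. (2019, Theorem 7), the pseudo-dimension is at most $CH^2L^2\log(HL)$. Hence $\delta_n\lesssim n^{-2p/(2p+d)}\log^3n$, and Theorem 2 applies. ∎

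### C.1 Supporting lemmas

From now on assume (3.1), and write $H=H_n$ and $L=L_n$. The first lemma uses the digit extraction of Bartlett et al. (1998), with points grouped as in Vardi et al. (2022).

**Lemma 5.** *There is $c_1>0$ such that the following holds with $J=\lfloor c_1H^2L^2\rfloor$. Let $\mathcal X\subset[0,1)$ have gaps of at least $n^{-3}$, and let $\mathcal A\subseteq\mathcal X$ have at most $J$ points. Then some network in $\mathcal N(L,H,1)$, with one input, equals $1$ on $\mathcal A$ and $0$ on $\mathcal X\setminus\mathcal A$.*

*Proof.* Let $D=\lfloor H/4\rfloor$, and let $s$ be the least integer with $D^s\ge4n^3$. By (3.1), $s$ is bounded. Split $\mathcal A$ into consecutive groups of $K=\lfloor L/(4s+4)\rfloor$ points, filling the last group by repetition. Concatenate the first $s$ base-$D$ digits of the points in a group into one code in $[0,1)$.

Choose a continuous piecewise linear function that equals the code of some group at every point of $\mathcal X$, and the code of its own group at every point of $\mathcal A$. Two breakpoints per group suffice. Networks of width $H'\ge8$ and depth $L'\ge2$ represent every continuous piecewise linear function on $[0,1]$ with at most $cH'^2L'$ breakpoints (Daubechies et al., 2022, Theorem 3.1). So, for small $c_1$, the first $\lfloor L/2\rfloor$ layers can compute the code $z$ while one unit carries the input $x$.

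Put $M=D^{Ks}$. For every multiple $z$ of $1/M$ in $[0,1)$,

$$\lfloor Dz\rfloor=\sum_{j=1}^{D-1}\Big[\big(M(Dz-j)+1\big)_+-\big(M(Dz-j)\big)_+\Big].$$

One layer therefore extracts a digit and replaces $z$ by $Dz-\lfloor Dz\rfloor$. After $s$ layers we have recovered one truncated point $y$.

One more layer adds $\chi(x-y)$ to a running total. Here $\chi$ is the trapezoid that equals $1$ within $n^{-3}/4$ of zero and vanishes beyond $n^{-3}/2$. For $x\in\mathcal X$, this term is $1$ if $y$ is the truncation of $x$, and $0$ otherwise.

Repeat this $K$ times, and clip the total to $[0,1]$ in a final layer. These layers need width at most $2D+4\le H$. The total depth is at most $\lfloor L/2\rfloor+K(s+1)+1\le L$, and any remaining layers pass the output through. ∎

**Lemma 6.** *Fix at most $n$ points $x_i$ and an integer $\ell\ge1$. Let $\varepsilon_i\in\{-1,0,1\}$ be independent and symmetric, with $P(\varepsilon_i\ne0)=e^{-\ell}$. With probability at least $1-1/n$,*

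$$\sup_{f\in\mathcal N(L,H,B_n)}\sum_i\Big[\varepsilon_if(x_i)-\frac\ell2f(x_i)^2\Big]\le1+\frac{CH^2L^2\log n}{\ell^2}.$$

*Proof.* Clip $f(x_i)$ to $[-1,1]$ and round it toward zero to a multiple $v_i$ of $1/n$. This lowers the sum by at most one. The vector $(v_i)$ is determined by the comparisons $\pm f(x_i)\ge j/n$ for $j=1,\dots,n$.

A thresholded ReLU network with $W$ parameters, $N$ units and $L'$ layers produces at most $2^{L'}(2emN2^{L'})^{WL'}$ patterns on $m$ inputs (Anthony and Bartlett, 1999, Theorem 8.8). Treat the threshold $j/n$ as an extra input and take $m=n^2$. Since $L\lesssim\log n$, there are at most $\exp(CH^2L^2\log n)$ vectors $(v_i)$.

Next, $Ee^{r\varepsilon_i}\le e^{2r^2/\ell}$ for all real $r$. For $|r|\ge\ell/2$ this follows from $|\varepsilon_i|\le1$. For $|r|<\ell/2$ it follows from $e^{-\ell}(\cosh r-1)\le r^2e^{-\ell/2}/2\le r^2/\ell$. Consequently,

$$E\exp\Big(\frac{\ell^2}4\sum_i\Big[\varepsilon_iv_i-\frac\ell2v_i^2\Big]\Big)\le1 .$$

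Markov's inequality and a union bound finish the proof. ∎

### C.2 Proof of Theorem 3

*The process.* Take $J$ from Lemma 5. Choose $\ell=\lceil C_1\sqrt{\log n}\rceil$, with $C_1$ so large that the bound in Lemma 6 is at most $J/40$.

Use the construction of Section A.1 with the following spells. The regressor is constant on a spell, uniform on $[0,1]^d$, and independent of the length $N$. All outcomes after the first are zero. The first outcome is symmetric on $\{-1,0,1\}$ and independent of the regressor. It is nonzero with probability

$$\frac{J}{2n\pi^2}\ \text{ if }N=1,\qquad 0\ \text{ if }2\le N\le\ell,\qquad e^{-\ell}\ \text{ if }N>\ell .$$

This is well defined because $J=o(n)$. Property (a) follows from Lemma 1, and (b) from the independence and symmetry of the signs.

*The conditioning event.* Let $\mathcal E$ be the event that $1$ and $n$ are marked, the spell starting at $n$ is longer than $\ell$, and $Y_n\ne0$. Then

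$$P(\mathcal E)=\pi^2e^{-(\gamma+1)\ell},$$

and $X_{n+1}=X_n$ on $\mathcal E$. Let $\mathcal S$ consist of $n$ and all times $1\le t<n$ that form a spell of length one with $Y_t\ne0$. Given $\mathcal E$, the following hold with probability $1-o(1)$.

1. $|\mathcal S|\le J$, and at least $J/5$ members of $\mathcal S$ have $Y_t=1$. Indeed, both counts are sums of 1-dependent indicators, with means $(1+o(1))J/2$ and $(1+o(1))J/4$, and $J\to\infty$.
2. The first coordinates of the regressors of distinct spells in the sample differ by at least $n^{-3}$. This follows from a union bound.
3. The bound of Lemma 6 holds for the completed spells of length greater than $\ell$.

*The fit on $\mathcal S$.* Suppose these three statements hold, and recall that

$$-nQ_n(f)=\sum_{t=1}^n\big[Y_tf(X_t)-f(X_t)^2/2\big].$$

By Lemma 5, some network equals $1$ at the points $X_t$ with $t\in\mathcal S$ and $Y_t=1$, and equals $0$ at all other sample points. It achieves $-nQ_n\ge J/10$. Choose $c$ so that $cH^2L^2\le J/40$. Then $-nQ_n(\hat f_n)\ge3J/40$.

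The completed long spells contribute at most $J/40$ to this sum. All other observations outside $\mathcal S$ have $Y_t=0$ and contribute at most zero. Hence $\sum_{t\in\mathcal S}Y_t\hat f_n(X_t)\ge J/20$. By the Cauchy–Schwarz inequality and $|\mathcal S|\le J$,

$$\frac1{|\mathcal S|}\sum_{t\in\mathcal S}\hat f_n(X_t)^2\ge\frac1{400}.\tag{C.1}$$

*Symmetry.* Condition on $\mathcal E$, the marks, and all the values $|Y_t|$. This fixes $\mathcal S$. The pairs $(X_t,Y_t)$, $t\in\mathcal S$, are then i.i.d. and independent of the other observations in the sample. Since $\hat f_n$ is symmetric, $\hat f_n(X_n)^2$ has the same conditional mean as the left side of (C.1). Therefore

$$E\hat f_n(X_{n+1})^2\ge\frac{1-o(1)}{400}\,\pi^2e^{-(\gamma+1)\ell}\ge e^{-C\sqrt{\log n}} .\qquad\blacksquare$$
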